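# Minimax Estimation of the Variance and the Within-Cluster Correlation in Additive Partial Linear Models with a Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the error covariance in an additive partial linear model for $n$ independent clusters of fixed size. The link is the identity, the covariance does not depend on the covariates, there are $p=o(n)$ linear covariates, and the random design has an unknown law. For components with scalar arguments, let $d_1\le d_2$ be the two smallest Hölder orders. Under bounded fourth moments and a bounded density for one covariate, we show that the minimax rate for the variance is, up to a factor $n^{o(1)}$,
$$\rho_n=n^{-1/2}+n^{-4d_1/(1+4d_1)}+n^{-4d_1d_2/(d_1+d_2)}+(p/n^2)^{2d_1},$$
and that the rate for the within-cluster correlation is $\rho_n+n^{-3d_1/(1+2d_1)}$. Root-$n$ estimation is thus possible exactly when $d_1\ge1/4$. Below this threshold, a second rough component or a large linear part changes the exponent, so the dimensionality reduction principle fails. The lower bounds hold for Gaussian errors and for design densities that converge uniformly to that of independent covariates.

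**Key words and phrases:** Additive model, clustered data, dimensionality reduction, minimax rate, random design, working correlation.

## 1. Introduction

An analysis of clustered data by generalized estimating equations (GEE) needs estimates of the scale and of the within-cluster correlation. The original theory of Liang and Zeger (1986) takes these to be root-$n$ consistent. When the mean is modeled flexibly, the part of it that the fit misses is easily mistaken for noise. Lian, Liang and Wang (2014) studied generalized additive partial linear models with $p$ linear covariates and components of smoothness $d>1/2$. With $K$ spline functions per component, their Proposition 3.1 bounds the error of the estimated correlation matrix by $\{(K+p)/n+K^{-2d}\}^{1/2}$. We ask what accuracy is possible, and answer the question for the identity link.

Much is known for independent observations and a single regression function of smoothness $d$. On a regular grid the minimax rate for the variance is $n^{-1/2}+n^{-2d}$ (Wang et al. (2008); Cai, Levine and Wang (2009)). A random design produces unusually close pairs of points, and Robins et al. (2008) used them to obtain the faster rate $n^{-1/2}+n^{-4d/(1+4d)}$. Shen et al. (2020) proved that this rate is optimal for a scalar covariate. Aronow and Lopatto (2026) studied a single multivariate function under a rough design density.

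For additive models, the dimensionality reduction principle of Stone (1985) suggests that a problem should be as hard as it is for the roughest component alone. The additive random-design results of Shen et al. (2020) agree with this, but they concern mutually independent covariates. Ferrere, Gamboa and Loubes (2026) allow unknown dependent designs, with the regression function as the target. To our knowledge, the minimax exponent below the root-$n$ threshold has not been found for the variance under a dependent additive design. Nor has it been found for the within-cluster correlation, even with one component.

We obtain both exponents, for every $p=o(n)$. When $d_1<1/4$ they show three effects.

1. The variance exponent depends on the *two* roughest components. Two components of equal smoothness $d$ give the grid exponent $2d$, so the gain from a random design is lost.
2. The linear part acts as one more component. It slows the estimation of the variance once $p$ is large enough, although $p=o(n)$.
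3. With one component and bounded $p$, the correlation is strictly harder to estimate than the variance. Its exponent is $3d/(1+2d)$.

The main work lies in the lower bounds. We make two covariates slightly dependent through latent Gaussian fields that also enter the regression function. Given the design, the responses are then asymptotically Gaussian with an explicit covariance matrix. This lets us hide a change in the error covariance from the whole sample.

Section 2 defines the estimators and Section 3 states the main results. Section 4 treats a linear coefficient. Section 5 discusses the limits of the results, and Section 6 contains the proofs.

## 2. Estimation Procedures

The clusters $(\mathbf Y_i,\mathbf W_i,\mathbf X_i)$, $i=1,\ldots,n$, are independent and identically distributed, with
$$Y_{ij}=\sum_{l=1}^q\alpha_l(W_{ijl})+\mathbf X_{ij}^{\rm T}\boldsymbol\beta+\epsilon_{ij},\qquad j=1,\ldots,m. \tag{2.1}$$
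Here $m\ge2$ and $q\ge1$ are fixed, while the dimension $p\ge0$ of $\mathbf X_{ij}$ may grow with $n$. We call $j$ the visit. We allow $W_{ijl}\in[0,1]^{k_l}$, the usual additive model having $k_l=1$. Only the sum of the components matters, so they need not be centered. The errors of a cluster have covariance matrix $\boldsymbol\Sigma=(\sigma_{jj'})$ and correlation matrix $\mathbf R_0$.

The function $\alpha_l$ has Hölder order $u_l$, and we put $d_l=u_l/k_l$. The components are ordered so that $d_1\le\cdots\le d_q$, with $d_2=\infty$ if $q=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf e_i$ for a coordinate vector, and $\mathbf Y_{\cdot j}=(Y_{1j},\ldots,Y_{nj})^{\rm T}$.

Fix a target accuracy $\delta\in(0,1)$ and let $K_l=\delta^{-1/(2d_l)}$. Divide $[0,1]^{k_l}$ into $\lceil K_l^{1/k_l}\rceil^{k_l}$ equal cubes. The regressors are $\mathbf X_{ij}$ and, for each $l$, the piecewise polynomials in $W_{ijl}$ of degree $\lceil u_l\rceil-1$ on these cubes. Their number may far exceed $n$.

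For a set $I$ of clusters, let $\mathbf M_j(I)$ be the residual projection of the least squares fit to visit $j$ of those clusters, padded with zeros to size $n\times n$. With $\mathbf M=\mathbf M_j(\{1,\ldots,n\})$, define
$$\hat\sigma_{jj}=\mathbf Y_{\cdot j}^{\rm T}\mathbf M\mathbf Y_{\cdot j}/\operatorname{tr}\mathbf M. \tag{2.2}$$

For $j<j'$, take disjoint sets $I_0,I_1,I_2$ of $n'=\lfloor n/3\rfloor$ clusters each. For $i\in I_0$ let
$$\mathbf f_i=\mathbf M_j(I_1\cup\{i\})\mathbf e_i,\qquad \mathbf f_i'=\mathbf M_{j'}(I_2\cup\{i\})\mathbf e_i,$$
and define
$$\hat\sigma_{jj'}=\frac{\sum_{i\in I_0}(\mathbf f_i^{\rm T}\mathbf Y_{\cdot j})(\mathbf f_i'^{\rm T}\mathbf Y_{\cdot j'})}{\sum_{i\in I_0}\mathbf f_i^{\rm T}\mathbf f_i'}. \tag{2.3}$$
The symmetric matrix $\widehat{\mathbf R}$ has entries $\hat\sigma_{jj'}/(\hat\sigma_{jj}\hat\sigma_{j'j'})^{1/2}$. A ratio with zero denominator is set to zero.

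Including the target point in its own fit is a device of Forster and Warmuth (2002). Fitting the two factors on separate samples follows Newey and Robins (2018).

## 3. Main Theoretical Results

Fix $M_0>0$ and $M_1\ge15$. We use the following conditions.

(A1) Each $\alpha_l$ has Hölder norm of order $u_l$ at most $M_0$. Either $u_1\le1$ or $d_1\ge\min(d_2,1/4)$.

(A2) Given $(\mathbf W_i,\mathbf X_i)$, the errors have mean zero, fourth moments at most $M_1$, and a covariance matrix $\boldsymbol\Sigma$ that does not depend on the covariates. Moreover $\sigma_{jj}\ge1/M_1$.

(A3) Each $W_{ij1}$ has a density bounded by $M_1$.

(A4) $p/n\to0$.

**Remark 3.1.** The second part of (A1) holds automatically for scalar covariates. There is no condition on $\boldsymbol\beta$, on the law of $\mathbf X_i$, or on the eigenvalues of a design matrix. Condition (A3) is used only for the correlation.

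Let $\mathcal P_n$ be the set of laws satisfying (2.1) and (A1)–(A3). Define
$$\rho_n=n^{-1/2}+n^{-\frac{4d_1}{1+4d_1}}+n^{-\frac{4d_1d_2}{d_1+d_2}}+\Big(\frac p{n^2}\Big)^{2d_1},\qquad \tau_n=\rho_n+n^{-\frac{3d_1}{1+2d_1}},$$
where the third term of $\rho_n$ is omitted if $q=1$.

**Theorem 3.1.** (Upper bounds). *Assume (A1)–(A4). For every $\eta>0$ there are constants $C_0$ and $C$ such that*
$$\limsup_n\sup_{\mathcal P_n}P(|\hat\sigma_{jj}-\sigma_{jj}|>C\rho_n)\le\eta\quad\text{if }\delta=C_0\rho_n,$$
$$\limsup_n\sup_{\mathcal P_n}P(\|\widehat{\mathbf R}-\mathbf R_0\|>C\tau_n)\le\eta\quad\text{if }\delta=C_0\tau_n.$$

The lower bounds hold on a much smaller class. Let $\nu_0$ be the design under which all $W_{ijl}$ and $\mathbf X_{ij}$ are independent, each $W_{ijl}$ is uniform, and $\mathbf X_{ij}$ is uniform on $\{\pm\sqrt p\,\mathbf e_1,\ldots,\pm\sqrt p\,\mathbf e_p\}$. Under $\nu_0$, $\mathbf X_{ij}$ has norm $\sqrt p$ and identity covariance. Let $\mathcal P_n^\circ\subset\mathcal P_n$ consist of the laws for which

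- the errors are Gaussian and independent of the covariates, and
- the covariates of a cluster have a $\nu_0$-density that is uniformly within $(\log n)^{-1/2}$ of one.

**Theorem 3.2.** (Lower bounds). *Assume (A1)–(A4). There is a constant $C$ such that, with $\ell_n=\exp\{-C(\log n\log\log n)^{1/2}\}$,*
$$\liminf_n\inf_{\tilde\sigma}\sup_{\mathcal P_n^\circ}P(|\tilde\sigma-\sigma_{11}|\ge\ell_n\rho_n)\ge\tfrac12,$$
$$\liminf_n\inf_{\widetilde{\mathbf R}}\sup_{\mathcal P_n^\circ}P(\|\widetilde{\mathbf R}-\mathbf R_0\|\ge\ell_n\tau_n)\ge\tfrac12.$$
*The infima are over all estimators.*

Since $\ell_n=n^{-o(1)}$, the two theorems give the minimax exponents on every class between $\mathcal P_n^\circ$ and $\mathcal P_n$. This includes the customary classes with a design density bounded above and below. Comparing the terms gives the following consequences.

**Corollary 3.1.** *Under (A1)–(A4):*

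*(i) The variance and the correlation are uniformly estimable at rate $n^{-1/2}$ if and only if $d_1\ge1/4$.*

*(ii) For bounded $p$, the variance exponent equals that of the roughest component alone if and only if at most one component has $d_l<1/4$.*

*(iii) For bounded $p$, $q=1$ and $d_1<1/4$, the correlation exponent $3d_1/(1+2d_1)$ is strictly smaller than the variance exponent $4d_1/(1+4d_1)$.*

Table 3.1: Minimax exponents when $d_1=1/8$.

| Second component | $p$ | Variance | Correlation |
|---|---|---|---|
| none, or $d_2\ge1/4$ | bounded | 1/3 | 3/10 |
| none | $n^{3/4}$ | 5/16 | 3/10 |
| $d_2=1/6$ | bounded | 2/7 | 2/7 |
| $d_2=1/8$ | any $o(n)$ | 1/4 | 1/4 |

**Remark 3.2.** The third term of $\rho_n$ has a simple interpretation. Regard each observation as an edge joining its cube for the first component to its cube for the second. Contrasts that remove both step functions correspond to cycles of this bipartite graph, and cycles appear when $K_1K_2$ is of order $n^2$. Solving $K_1K_2=n^2$ for $\delta$ gives the third term, and solving $K_1p=n^2$ gives the fourth. Theorem 3.2 shows that no method gains a power of $n$ beyond this point.

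## 4. Estimation of a Linear Coefficient

The same rate governs a linear coefficient when its covariate also follows an additive model.

(A5) We have $p\ge1$ and $X_{ij1}=\sum_lh_l(W_{ijl})+\sum_{k\ge2}X_{ijk}\gamma_k+V_{ij}$, with $h_l$ in the same Hölder ball as $\alpha_l$. Given $\mathbf W_i$ and columns $2,\ldots,p$ of $\mathbf X_i$, the variable $V_{ij}$ has mean zero, variance at least $1/M_1$ and fourth moment at most $M_1$.

This plays the role of condition (A7) in Lian, Liang and Wang (2014), which concerns an additive projection instead of the conditional mean. Let $\hat\beta_1$ be the least squares coefficient of $X_{i11}$ in the fit of Section 2 to the first visit.

**Theorem 4.1.** *Assume (A4), and let $\mathcal P_n'$ consist of the laws in $\mathcal P_n$ that satisfy (A5). For every $\eta>0$ there are $C_0$ and $C$ such that, with $\delta=C_0\rho_n$,*
$$\limsup_n\sup_{\mathcal P_n'}P(|\hat\beta_1-\beta_1|>C\rho_n)\le\eta.$$
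*Conversely, for $\ell_n$ of the form given in Theorem 3.2,*
$$\liminf_n\inf_{\tilde\beta}\sup_{\mathcal P_n'}P(|\tilde\beta-\beta_1|\ge\ell_n\rho_n)\ge\tfrac12.$$

Thus dimensionality reduction also fails for the parametric part of the model.

## 5. Conclusions and Discussions

For the identity link and $d_1\ge1/4$, the correlation matrix can be estimated at the parametric rate for every $p=o(n)$. For rougher components, an arbitrarily weak unknown dependence among the covariates can change the minimax exponent. These statements concern the covariance parameters as targets of inference. They do not say that a GEE estimator needs such accuracy in its working correlation.

Several questions remain.

- We have determined the exponents but not the subpolynomial factors.
- The estimators use the smoothness orders, and adaptation is not considered.
- The lower bound $(p/n^2)^{2d_1}$ uses a signed factor with $p$ levels. We have not proved it for dense covariates.
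- Nonlinear links are not covered. Neither is a multivariate roughest component with $u_1>1$ and $d_1<\min(d_2,1/4)$.

## 6. Proofs

Below, $c$ and $C$ are positive constants that depend only on $m,q,k_l,u_l,M_0,M_1$. Stochastic orders are uniform over the class under consideration.

### Proof of Theorem 3.1.

Let $\delta\to0$ with $\delta\ge C_0\rho_n$ and $C_0\ge1$. We call the cubes of the first component *cells*. Put $\omega=\min(1,n/K_1)$, and let $L$ be the number of regressors other than the cell indicators. Then
$$n\omega\ge\delta^{-2},\qquad \limsup_n\frac L{n\omega}\le CC_0^{-c},\qquad n\omega^2\ge\delta^{-2}\ \text{ if }\delta\ge\tau_n. \tag{6.1}$$
The first and last inequalities follow by substituting $K_1=\delta^{-1/(2d_1)}$. For the second, the last two terms of $\rho_n$ give $K_1K_2\le C_0^{-c}n^2$ and $K_1p\le C_0^{-c}n^2$. Also $K_l\le K_2\le(K_1K_2)^{1/2}$ for $l\ge2$, and $p=o(n)$. The first component contributes to $L$ only if $u_1>1$. In that case (A1) gives $\delta\ge C_0n^{-2d_1}$, so $K_1\le C_0^{-c}n$ and $\omega=1$.

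By Taylor's theorem, the mean at a visit is a linear combination of the regressors plus a remainder. The remainder is a fixed function of the covariates, bounded by $C\delta^{1/2}$. Write $\mathbf r$ for its vector of values.

Call an observation *matched* if its cell contains another observation used in the fit. A residual projection $\mathbf M$ annihilates $\mathbf e_i$ whenever $i$ is unmatched. Hence
$$\|\mathbf M\mathbf r\|^2\le C\delta\,\#\{\text{matched}\},\qquad \operatorname{tr}\mathbf M\le\#\{\text{matched}\}. \tag{6.2}$$

Call a cell *heavy* for a visit if its probability is at least a quarter of the average cell probability. Heavy cells have total probability at least $3/4$. A given heavy cell is hit by a sample of $n'$ or more observations with probability at least $c\omega$.

*The variance.* Let $S$ be $n$ minus the number of occupied cells. The number of matched observations lies between $S$ and $2S$, so $ES\ge cn\omega$. Deleting an observation lowers $S$ by one if it is matched and leaves $S$ unchanged otherwise. The Efron–Stein inequality gives $\operatorname{Var}S\le2ES$, and so $S/ES\to1$ in probability.

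We have $\operatorname{tr}\mathbf M\ge S-L$. For large $C_0$, (6.1) therefore gives $\operatorname{tr}\mathbf M\ge S/2\ge cn\omega$ with probability tending to one.

By (A2), any matrix $\mathbf B$ that depends only on the covariates satisfies
$$E(\boldsymbol\epsilon_{\cdot j}^{\rm T}\mathbf B\boldsymbol\epsilon_{\cdot j'}\mid\text{covariates})=\sigma_{jj'}\operatorname{tr}\mathbf B,\qquad \operatorname{Var}(\boldsymbol\epsilon_{\cdot j}^{\rm T}\mathbf B\boldsymbol\epsilon_{\cdot j'}\mid\text{covariates})\le C\|\mathbf B\|^2. \tag{6.3}$$
The cross term $\mathbf r^{\rm T}\mathbf M\boldsymbol\epsilon_{\cdot j}$ is $O_p(\|\mathbf M\mathbf r\|)$. With (6.2) we obtain
$$\hat\sigma_{jj}-\sigma_{jj}=O_p\{\delta+(n\omega)^{-1/2}\}=O_p(\delta).$$

*The covariance.* Now let $\delta=C_0\tau_n$. Sums run over $I_0$, and we take $1,2\in I_0$. Let $\chi_i$ indicate that $i$ is matched in the fit to $I_1\cup\{i\}$, so that $\mathbf f_i=0$ when $\chi_i=0$. Primes denote the same quantities for visit $j'$ and $I_2$.

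Let $\mathcal T$ denote the covariates of the clusters in $I_0$. Given $\mathcal T$, primed and unprimed design quantities are independent. By (A3),
$$E(\chi_i\mid\mathcal T)\le C\omega,\qquad E(\chi_i'\mid\mathcal T)\le C\omega. \tag{6.4}$$

*Step 1: the denominator.* The supports of $\mathbf f_i$ and $\mathbf f_i'$ meet only at $i$. So the denominator is $\sum w_iw_i'$, where $w_i=\mathbf e_i^{\rm T}\mathbf f_i=\|\mathbf f_i\|^2$.

Let $w_i^0$ be the value of $w_i$ when the cell indicators are the only regressors. Then $w_i\le w_i^0$ and $\chi_i/2\le w_i^0\le\chi_i$. The traces of the two projections differ by at most $L$, so exchangeability gives $E(w_i^0-w_i)\le L/(n'+1)$. By (6.4),
$$E\sum(w_i^0w_i'^0-w_iw_i')\le C\omega L. \tag{6.5}$$

Both cells of a cluster are heavy with probability at least $1/2$, so $E\sum\chi_i\chi_i'\ge cn\omega^2$. Occupancies of distinct cells are negatively correlated, and two clusters share a cell at visit $j$ or $j'$ with probability at most $C/K_1$. Thus
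$$\operatorname{Var}\sum\chi_i\chi_i'\le Cn\omega^2+Cn^2\omega^2/K_1=o(n^2\omega^4),$$
because $n\omega^2\to\infty$ and $K_1\omega^2\to\infty$. Apply Markov's inequality to (6.5) and use (6.1). For $C_0$ large enough, the denominator exceeds $cn\omega^2$ with limiting probability as close to one as we wish.

*Step 2: the approximation error.* Let $b_i=\mathbf f_i^{\rm T}\mathbf r$. Exchangeability, (6.2) and (6.4) give $Eb_i^2\le C\delta\omega$. Using (6.4) again,
$$\sum b_i^2\chi_i'+\sum b_i'^2\chi_i=O_p(n\omega^2\delta). \tag{6.6}$$

*Step 3: the overlap between fits.* Let $\overline{\mathbf M}=\mathbf M_j(I_1\cup\{1,2\})$, $\mathbf x=\overline{\mathbf M}\mathbf e_1$ and $\mathbf y=\overline{\mathbf M}\mathbf e_2$. The range of $\mathbf M_j(I_1\cup\{1\})$ is the part of the range of $\overline{\mathbf M}$ orthogonal to $\mathbf y$. Hence $\mathbf f_1$ is the component of $\mathbf x$ orthogonal to $\mathbf y$, and symmetrically for $\mathbf f_2$. If $\mathbf x$ or $\mathbf y$ vanishes, then $\mathbf f_1^{\rm T}\mathbf f_2=0$. Otherwise
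$$\mathbf f_1^{\rm T}\mathbf f_2=-\mathbf x^{\rm T}\mathbf y\Big\{1-\frac{(\mathbf x^{\rm T}\mathbf y)^2}{\|\mathbf x\|^2\|\mathbf y\|^2}\Big\}.$$
In both cases $|\mathbf f_1^{\rm T}\mathbf f_2|\le|\overline M_{12}|$. By exchangeability and (6.2), $E\overline M_{12}^2\le E\operatorname{tr}\overline{\mathbf M}/n'^2\le C\omega/n$.

Define $\mathbf G=(\chi_i'\chi_k'\mathbf f_i^{\rm T}\mathbf f_k)_{i,k}$ and $\mathbf G'=(\chi_i\chi_k\mathbf f_i'^{\rm T}\mathbf f_k')_{i,k}$. By (6.4),
$$E\|\mathbf G\|^2+E\|\mathbf G'\|^2\le Cn\omega^2. \tag{6.7}$$

*Step 4: conclusion.* Put $\mathbf B=\sum\mathbf f_i\mathbf f_i'^{\rm T}$, whose trace is the denominator. Then
$$(\hat\sigma_{jj'}-\sigma_{jj'})\operatorname{tr}\mathbf B=\sum b_ib_i'+\sum b_i'\mathbf f_i^{\rm T}\boldsymbol\epsilon_{\cdot j}+\sum b_i\mathbf f_i'^{\rm T}\boldsymbol\epsilon_{\cdot j'}+(\boldsymbol\epsilon_{\cdot j}^{\rm T}\mathbf B\boldsymbol\epsilon_{\cdot j'}-\sigma_{jj'}\operatorname{tr}\mathbf B).$$
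The first term is $O_p(n\omega^2\delta)$ by (6.6). The second has conditional variance at most $C\|\mathbf G\|\sum b_i'^2\chi_i$, and the third is symmetric to it. By (6.3), the last has conditional variance at most $C\|\mathbf B\|^2\le C\|\mathbf G\|\|\mathbf G'\|$. On the event of Step 1, (6.6) and (6.7) give
$$\hat\sigma_{jj'}-\sigma_{jj'}=O_p\{\delta+\delta^{1/2}(n\omega^2)^{-1/4}+(n\omega^2)^{-1/2}\}=O_p(\delta).$$
The bound for $\widehat{\mathbf R}$ follows, since $m$ is fixed and $\sigma_{jj}\ge1/M_1$. □

### Two Preliminary Lemmas.

For $|t|<1$ let
$$c_t(x,y)=(1-t^2)^{-1/2}\exp\Big\{\frac{2txy-t^2x^2-t^2y^2}{2(1-t^2)}\Big\}.$$
This is the density of a standard normal pair with correlation $t$ relative to an independent pair. The determinant in the first lemma is akin to that in the Ihara–Bass formula (Bass (1992)).

**Lemma 6.1.** *Let $\boldsymbol\Phi$ and $\boldsymbol\Psi$ have $N$ rows, all of unit length. Put $\mathbf P=\boldsymbol\Phi\boldsymbol\Phi^{\rm T}-\mathbf I$ and $\mathbf Q=\boldsymbol\Psi\boldsymbol\Psi^{\rm T}-\mathbf I$, and suppose $\det(\mathbf I-s^2\mathbf{PQ})\ne0$ for $0\le s\le|t|$. Let $\mathbf g,\mathbf g'$ be independent standard normal vectors, $\boldsymbol\xi=\boldsymbol\Phi\mathbf g$ and $\boldsymbol\zeta=\boldsymbol\Psi\mathbf g'$. Then*
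$$E\prod_{i=1}^Nc_t(\xi_i,\zeta_i)=\det(\mathbf I-t^2\mathbf{PQ})^{-1/2}. \tag{6.8}$$
*If the law of $(\mathbf g,\mathbf g')$ is reweighted by this product and normalized, it is centered Gaussian, with*
$$\operatorname{Cov}(\mathbf g,\mathbf g')=t\,\boldsymbol\Phi^{\rm T}(\mathbf I-t^2\mathbf{QP})^{-1}\boldsymbol\Psi, \tag{6.9}$$
$$\operatorname{Cov}\Big(\frac{\boldsymbol\xi-t\boldsymbol\zeta}{1-t^2}\Big)=\frac{\mathbf I}{1-t^2}+(\mathbf I-t^2\mathbf{PQ})^{-1}\mathbf P. \tag{6.10}$$

**Proof.** Let $\mathbf T=\operatorname{diag}(\boldsymbol\Phi,\boldsymbol\Psi)$ and $\mathbf D=\operatorname{diag}(\mathbf P,\mathbf Q)$, so that $\mathbf{TT}^{\rm T}=\mathbf I+\mathbf D$. Let $\mathbf J$ exchange the two blocks of $\mathbb R^{2N}$, and put $\mathbf C=\mathbf I+t\mathbf J$.

The reweighted density has quadratic form $\boldsymbol\Omega=\mathbf I+\mathbf T^{\rm T}(\mathbf C^{-1}-\mathbf I)\mathbf T$ and carries the extra factor $(\det\mathbf C)^{-1/2}$. Direct multiplication gives
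$$\mathbf I+\mathbf{TT}^{\rm T}(\mathbf C^{-1}-\mathbf I)=(\mathbf I-t\mathbf{DJ})\mathbf C^{-1}. \tag{6.11}$$
Hence $\det\boldsymbol\Omega=\det(\mathbf I-t^2\mathbf{PQ})/\det\mathbf C$. The symmetric matrix $\boldsymbol\Omega$ equals $\mathbf I$ at $t=0$ and stays nonsingular along the path to $t$. It is therefore positive definite, and (6.8) follows.

Woodbury's identity and (6.11) give
$$\boldsymbol\Omega^{-1}=\mathbf I+t\mathbf T^{\rm T}\mathbf J(\mathbf I-t\mathbf{DJ})^{-1}\mathbf T.$$
The diagonal blocks of $(\mathbf I-t\mathbf{DJ})^{-1}$ are $(\mathbf I-t^2\mathbf{PQ})^{-1}$ and $(\mathbf I-t^2\mathbf{QP})^{-1}$. This proves (6.9).

Finally, $\mathbf I+\mathbf D=(\mathbf I-t\mathbf{DJ})+\mathbf{DC}$, so
$$\mathbf T\boldsymbol\Omega^{-1}\mathbf T^{\rm T}=\mathbf C(\mathbf I-t\mathbf{DJ})^{-1}(\mathbf I+\mathbf D)=\mathbf C+\mathbf C(\mathbf I-t\mathbf{DJ})^{-1}\mathbf{DC}.$$
Since $(\mathbf I,-t\mathbf I)\mathbf C=((1-t^2)\mathbf I,\mathbf 0)$, this yields (6.10). □

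We next define *feature maps of resolution $K\ge1$*. Fix a smooth $\vartheta:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. For a covariate in $[0,1]^k$ let $J=\lceil K^{1/k}\rceil$. Map a coordinate $(i+x)/J$, where $i\in\{0,\ldots,J-1\}$ and $x\in[0,1]$, to $\cos\vartheta(x)\,\mathbf e_i+\sin\vartheta(x)\,\mathbf e_{i+1}$. Let $\phi$ be the tensor product of these maps over the $k$ coordinates. For the covariate $\mathbf X_{ij}$ under $\nu_0$, use $\phi(\mathbf x)=\mathbf x/\sqrt p$, of resolution $K=p$.

Call two points *close* if some point has a feature vector that is orthogonal to neither of theirs. In particular, points with nonorthogonal feature vectors are close. The following properties are immediate.

(F1) The vector $\phi(z)$ has unit length, at most $CK$ coordinates, and at most $C$ nonzero ones.

(F2) A uniform point is close to a given point with probability at most $C/K$.

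(F3) If $\|\mathbf g\|_\infty\le\log n$, then $|\mathbf g^{\rm T}\phi|\le C\log n$. For the $l$th additive covariate, $\mathbf g^{\rm T}\phi$ has Hölder norm of order $u_l$ at most $CK^{d_l}\log n$.

Let $Z$ and $Z'$ be two covariates, and let $\nu$ be the product of their uniform laws. For $a$ in an index set of size $O(\log n)$, take a number $t_a$ and feature maps $\phi_a$ of $Z$ and $\psi_a$ of $Z'$, with resolutions $K_a,K_a'\le n^4$. Assume
$$\sum_a|t_a|\le(\log n)^{-3},\qquad \Lambda:=\sum_a\frac{n^2}{K_aK_a'}\to0. \tag{6.12}$$
Let $g=(\mathbf g_a,\mathbf g_a')_a$ consist of independent standard normal vectors. Put $\xi_a=\mathbf g_a^{\rm T}\phi_a$, $\zeta_a=\mathbf g_a'^{\rm T}\psi_a$, and
$$\kappa_g(z,z')=\prod_ac_{t_a}\{\xi_a(z),\zeta_a(z')\},\qquad \bar\kappa_g=\int\kappa_g\,d\nu.$$
Let $\mathcal G$ be the event that $\|g\|_\infty\le\log n$ and $|\bar\kappa_g-1|\le\Lambda^{1/4}/n$. On $\mathcal G$, (F3) and (6.12) give $\kappa_g/\bar\kappa_g=1+O(1/\log n)$ uniformly.

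Our prior draws $g$ conditionally on $\mathcal G$. Given $g$, we draw $N\le nm$ independent pairs $(Z_i,Z_i')$ with $\nu$-density $\kappa_g/\bar\kappa_g$. Call the joint law $\mathbb P$.

Let $\mathbf P_a,\mathbf Q_a$ be the matrices of Lemma 6.1 for the rows $\phi_a(Z_i)$ and $\psi_a(Z_i')$. They have zero diagonals. An *alternating walk* is a sequence of indices whose steps are, in turn, nonzero entries of $\mathbf P_a$ and $\mathbf Q_a$ for one fixed $a$, starting with either matrix. Let $\mathcal F$ be the event that no alternating walk visits an index twice. On $\mathcal F$ every $\mathbf P_a\mathbf Q_a$ is nilpotent, so Lemma 6.1 applies and (6.8) equals one.

Define a second law $\mathbb Q$ as follows. The design has law $\nu^N$ conditioned on $\mathcal F$. Given the design, the pairs $(\mathbf g_a,\mathbf g_a')$ are independent and have the reweighted Gaussian laws of Lemma 6.1 with $t=t_a$.

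**Lemma 6.2.** *Under (6.12), $\nu^N(\mathcal F)\to1$, and the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.*

**Proof.** By (6.8) with one and with two points, $E\bar\kappa_g=1$ and
$$E\bar\kappa_g^2=\iint\prod_a\{1-t_a^2\,\phi_a(z_1)^{\rm T}\phi_a(z_2)\,\psi_a(z_1')^{\rm T}\psi_a(z_2')\}^{-1}\,d\nu\,d\nu.$$
The integrand is at most 2. By (F2), it equals one outside a set of measure $C\Lambda/n^2$. Chebyshev's inequality and the normal tail bound now give $P(\mathcal G)\to1$.

Suppose an alternating walk repeats an index, and take a shortest closed segment. If its length is odd, its first and last steps have the same type. We then delete its initial index, whose two neighbors are close. In either case we obtain, for some $r\ge1$, a cycle of $2r$ distinct indices whose consecutive members are alternately close in $Z$ and in $Z'$.

The conditions on $Z$ involve $r$ disjoint pairs, as do those on $Z'$. So for independent observations with any $\nu$-density bounded by 2, (F2) gives
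$$P(\mathcal F^c)\le\sum_a\sum_{r\ge1}\Big(\frac{Cn^2}{K_aK_a'}\Big)^r\to0.$$
This applies both to $\nu^N$ and to $\mathbb P$.

Relative to the product of the standard normal law and $\nu^N$, the densities of $\mathbb P$ and $\mathbb Q$ are
$$\frac{1_{\mathcal G}\prod_i\kappa_g(Z_i,Z_i')}{P(\mathcal G)\,\bar\kappa_g^N}\qquad\text{and}\qquad\frac{1_{\mathcal F}\prod_i\kappa_g(Z_i,Z_i')}{\nu^N(\mathcal F)}.$$
Their ratio tends to one uniformly on $\mathcal G\cap\mathcal F$, and $\mathbb P(\mathcal G\cap\mathcal F)\to1$. □

### Proof of Theorem 3.2.

For each term of the rate we construct two priors on $\mathcal P_n^\circ$. The matrix $\boldsymbol\Sigma$ is constant under each prior, and the two mixture laws of the data are at total variation distance $o(1)$. If the two parameter values differ by $\Delta$, every estimator then errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under some law. Taking the largest term proves the theorem.

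Covariates that are not mentioned are drawn independently as under $\nu_0$, and their effects are zero. We use the following consequence of Pinsker's inequality:

(G) Two centered normal laws with covariance matrices $\mathbf V_0,\mathbf V_1\succeq\mathbf I/2$ are at total variation distance at most $\|\mathbf V_0-\mathbf V_1\|$.

Indeed, their symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\mathbf V_0^{-1}(\mathbf V_0-\mathbf V_1)\mathbf V_1^{-1}(\mathbf V_0-\mathbf V_1)\}\le2\|\mathbf V_0-\mathbf V_1\|^2.$$

In (i)–(iii), hypothesis $e\in\{0,1\}$ has $\boldsymbol\Sigma=\boldsymbol\Sigma_*-v_e\mathbf I$, where $\boldsymbol\Sigma_*=\mathbf I+\mathbf 1\mathbf 1^{\rm T}$ and $0\le v_e\to0$. The variance $2-v_e$ and the correlation $1/(2-v_e)$ are then both separated by a quantity of order $|v_0-v_1|$.

**(i) The first two terms of $\rho_n$.** These bounds are known in substance (Shen et al. (2020)); we verify them for $\mathcal P_n^\circ$. Use the design $\nu_0$. For the first term, take a zero mean, $v_0=0$ and $v_1=n^{-1/2}/\log n$, and apply (G).

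For the second, let $K=n^{2/(1+4d_1)}$ and $s=(\log n)^{-3}K^{-d_1}$, and let $\phi$ have resolution $K$. Compare $\alpha_1=0$, $v_0=0$ with $\alpha_1=s\,\mathbf g^{\rm T}\phi$, $v_1=s^2$. Here $\mathbf g$ is standard normal, conditioned on $\|\mathbf g\|_\infty\le\log n$. Removing the conditioning costs $o(1)$ in total variation.

Given the design, the two covariance matrices of the $nm$ responses then differ by $s^2\mathbf P$, where $\mathbf P$ is the Gram matrix of the features minus $\mathbf I$. By (F2), $s^4E\|\mathbf P\|^2\le Cs^4n^2/K\to0$, so (G) applies.

**(ii) The term $n^{-4d_1d_2/(d_1+d_2)}$.** We match moments of the coupling strengths. Spectral moment matching was used for the residual variance of a linear model by Kong and Valiant (2018). Moment matching on a graph of nearby design points appears in Aronow and Lopatto (2026).

Treat all $N=nm$ observations as independent design draws, with $(Z,Z')=(W_{ij1},W_{ij2})$. Put
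$$h=\lceil(\log n/\log\log n)^{1/2}\rceil,\qquad\lambda=n^{2/h},\qquad x=(\log n)^{-9}.$$
Choose $K,K'$ with $KK'=\lambda n^2$ and $K^{d_1}=K'^{d_2}$. For $a=0,\ldots,h$, use the same pair of feature maps, of resolutions $K$ and $K'$, and set
$$t_a=(ax)^{1/2},\qquad \mu_a=2^{-h}\binom ha.$$
Then (6.12) holds. The matrices $\mathbf P_a=\mathbf P$ and $\mathbf Q_a=\mathbf Q$ do not depend on $a$.

Let $s=(\log n)^{-3}K^{-d_1}$. Under hypothesis $e$, the regression function and the variance shift are
$$s\sum_{a\equiv e\ ({\rm mod}\ 2)}\mu_a^{1/2}\,\frac{\xi_a(Z)-t_a\zeta_a(Z')}{1-t_a^2},\qquad v_e=s^2\sum_{a\equiv e\ ({\rm mod}\ 2)}\frac{\mu_a}{1-ax}. \tag{6.13}$$
This function is additive. By (F3), its components have Hölder norms $O(1/\log n)$. Both priors are therefore supported on $\mathcal P_n^\circ$ for large $n$.

By Lemma 6.2 we may replace $\mathbb P$ by $\mathbb Q$. Given the design, the responses are then centered Gaussian under both hypotheses. The first term of (6.10) is cancelled exactly by the shift $v_e$. The two conditional covariance matrices thus differ by
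$$s^2\sum_{r\ge0}x^r\Big\{\sum_{a=0}^h(-1)^a\mu_aa^r\Big\}(\mathbf{PQ})^r\mathbf P. \tag{6.14}$$
The inner sum is an $h$th finite difference, and it vanishes for $r<h$.

On $\mathcal F$, a nonzero entry of $(\mathbf{PQ})^h$ requires an alternating walk through $2h+1$ distinct indices. By (F2), the $\nu^N$-probability that such a walk exists is at most
$$N^{2h+1}\{C/(KK')\}^h\le N(Cm^2)^hn^{-2}\to0.$$
So (6.14) vanishes with probability tending to one, and the two conditional laws then coincide.

It remains to bound the separation. The $h$th finite difference of $a\mapsto(1-ax)^{-1}$ gives
$$|v_0-v_1|=s^2\,\frac{2^{-h}h!\,x^h}{\prod_{a=0}^h(1-ax)}\ge s^2(x/2)^h.$$
Here $s^2=(\log n)^{-6}(\lambda n^2)^{-2d_1d_2/(d_1+d_2)}$. Both $\log\lambda$ and $h\log(2/x)$ are $O\{(\log n\log\log n)^{1/2}\}$, which gives the required separation.

**(iii) The term $(p/n^2)^{2d_1}$.** For $p\ge1$, repeat (ii) with $Z'=\mathbf X_{ij}$, $K'=p$ and $K=\lambda n^2/p$. Each $\zeta_a$ is now linear in $\mathbf X_{ij}$, so (6.13) again has the form (2.1). The argument is unchanged, and $s^2=(\log n)^{-6}\{p/(\lambda n^2)\}^{2d_1}$.

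**(iv) The term $n^{-3d/(1+2d)}$, where $d=d_1$.** We may assume $d<1/4$, since otherwise this term is at most $n^{-1/2}$. We couple two visits at many pairs of resolutions, with signs chosen to telescope.

Take $N=n$ and $(Z_i,Z_i')=(W_{i11},W_{i21})$. Let $H=\lceil\frac{1-4d}{1+2d}\log_2n\rceil$. The index $a=(a_1,a_2)$ runs over pairs of nonnegative integers with $a_1+a_2\in\{H-1,H\}$. Put $\varsigma_a=1$ if the sum is $H$, and $\varsigma_a=-1$ otherwise. Set
$$K_a=n2^{a_1},\qquad K_a'=n2^{a_2},\qquad t_a=\varsigma_a(\log n)^{-5}2^{d(a_1+a_2-H)}.$$
Then (6.12) holds. Let $v=(\log n)^{-11}(n^22^H)^{-d}$. For $e=\pm1$, take
$$\alpha_1=(\log n)^{-3}\sum_a(K_a^{-d}\xi_a+eK_a'^{-d}\zeta_a),\qquad\boldsymbol\Sigma=\mathbf I-ev(\mathbf e_1\mathbf e_2^{\rm T}+\mathbf e_2\mathbf e_1^{\rm T}).$$
By (F3), both priors are supported on $\mathcal P_n^\circ$ for large $n$. The two correlations between visits 1 and 2 differ by $2v$, which is of order $(\log n)^{-11}n^{-3d/(1+2d)}$.

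Again replace $\mathbb P$ by $\mathbb Q$. Index the $nm$ observations by $o=(i,j)$, and write $W_o=W_{ij1}$. Let $\mathbf E_j$ be the $nm\times n$ matrix with ones in the positions $((i,j),i)$ and zeros elsewhere. Define
$$\widetilde{\mathbf P}_a=\{\phi_a(W_o)^{\rm T}\phi_a(Z_i)\}_{o,i}-\mathbf E_1,\qquad\widetilde{\mathbf Q}_a=\{\psi_a(W_o)^{\rm T}\psi_a(Z_i')\}_{o,i}-\mathbf E_2.$$
By (6.9), the conditional cross-covariance of $\{\xi_a(W_o)\}_o$ and $\{\zeta_a(W_o)\}_o$ is
$$t_a(\mathbf E_1\mathbf E_2^{\rm T}+\widetilde{\mathbf P}_a\mathbf E_2^{\rm T}+\mathbf E_1\widetilde{\mathbf Q}_a^{\rm T}+\mathbf U_a),$$
where
$$\mathbf U_a=\widetilde{\mathbf P}_a\widetilde{\mathbf Q}_a^{\rm T}+t_a^2(\mathbf E_1+\widetilde{\mathbf P}_a)(\mathbf I-t_a^2\mathbf Q_a\mathbf P_a)^{-1}\mathbf Q_a\mathbf P_a(\mathbf E_2+\widetilde{\mathbf Q}_a)^{\rm T}.$$
In the conditional covariance of $\{\alpha_1(W_o)\}_o$, only these cross terms depend on $e$. The bracket multiplying $t_a$ enters, together with its transpose, with coefficient $ev\varsigma_a$.

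Now $\sum_a\varsigma_a=1$, so the terms $\mathbf E_1\mathbf E_2^{\rm T}$ are cancelled by the error covariance. The matrix $\widetilde{\mathbf P}_a$ depends only on $a_1$, and each value $a_1<H$ occurs once with each sign. The same holds for $\widetilde{\mathbf Q}_a$ and $a_2$. Hence the two conditional covariance matrices of the responses differ by $2v(\mathbf A+\mathbf A^{\rm T})$, where
$$\mathbf A=\widetilde{\mathbf P}_{(H,0)}\mathbf E_2^{\rm T}+\mathbf E_1\widetilde{\mathbf Q}_{(0,H)}^{\rm T}+\sum_a\varsigma_a\mathbf U_a. \tag{6.15}$$

Since $\nu^N(\mathcal F)\to1$, it suffices to bound $\|\mathbf A\|$ in probability when all $W_o$ are independent and uniform. By (F2), the first two terms of (6.15) have expected squared norm at most $Cn2^{-H}$.

All resolutions are at least $n$. By (F2) and the binomial tail bound, with probability tending to one every row and column of every $\widetilde{\mathbf P}_a$ and $\widetilde{\mathbf Q}_a$ has at most $\log n$ nonzero entries. On this event these matrices, and their submatrices $\mathbf P_a$ and $\mathbf Q_a$, have operator norms at most $\log n$. Also $\mathbf P_a\mathbf Q_a$ is a submatrix of $\widetilde{\mathbf P}_a\widetilde{\mathbf Q}_a^{\rm T}$. As $|t_a|\le(\log n)^{-5}$, it follows that
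$$\|\mathbf U_a\|^2\le4\|\widetilde{\mathbf P}_a\widetilde{\mathbf Q}_a^{\rm T}\|^2\le4\,T_a\log n,$$
where $T_a$ counts the triples $(o,i,o')$ with $(\widetilde{\mathbf P}_a)_{oi}(\widetilde{\mathbf Q}_a)_{o'i}\ne0$.

A triple imposes closeness on the pairs $\{o,(i,1)\}$ and $\{o',(i,2)\}$, each consisting of two different observations. If the pairs differ, this has probability at most $C/(K_aK_a')$. They coincide for only $n$ triples, each of probability at most $C/n$. Hence $ET_a\le Cn2^{-H}+C\le Cn2^{-H}$.

Summing over the $O(\log n)$ indices gives
$$v\|\mathbf A\|=O_p\{v(\log n)^{3/2}(n2^{-H})^{1/2}\}=O_p\{(\log n)^{-19/2}\},$$
because $n2^{-H}$ is of order $n^{6d/(1+2d)}$. An application of (G) completes the proof. □

### Proof of Theorem 4.1.

*Upper bound.* Let $\mathbf M$ be the residual projection for visit 1 with the first linear covariate left out. Let $\mathbf x$, $\mathbf V$ and $\boldsymbol\epsilon$ collect $X_{i11}$, $V_{i1}$ and $\epsilon_{i1}$. Then
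$$\hat\beta_1-\beta_1=\frac{\mathbf x^{\rm T}\mathbf M(\mathbf r+\boldsymbol\epsilon)}{\|\mathbf{Mx}\|^2},\qquad\mathbf{Mx}=\mathbf M(\tilde{\mathbf r}+\mathbf V),$$
where $\tilde{\mathbf r}$ is the approximation remainder of $\sum_lh_l$.

As in the proof for the variance, with probability tending to one $\operatorname{tr}\mathbf M\ge cn\omega$, and both $\|\mathbf{Mr}\|^2$ and $\|\mathbf M\tilde{\mathbf r}\|^2$ are at most $C\delta\operatorname{tr}\mathbf M$. By (A5), $\|\mathbf{MV}\|^2$ has conditional mean at least $c\operatorname{tr}\mathbf M$ and conditional variance at most $C\operatorname{tr}\mathbf M$. So $\|\mathbf{Mx}\|^2\ge c\operatorname{tr}\mathbf M$ with probability tending to one.

The numerator is the sum of
$$\tilde{\mathbf r}^{\rm T}\mathbf{Mr}=O_p(\delta\operatorname{tr}\mathbf M),\qquad\mathbf V^{\rm T}\mathbf{Mr}=O_p(\|\mathbf{Mr}\|),\qquad\mathbf x^{\rm T}\mathbf M\boldsymbol\epsilon=O_p(\|\mathbf{Mx}\|).$$
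By (6.1), the error is $O_p(\delta)$.

*Lower bound.* Use constructions (i)–(iii) with $\boldsymbol\Sigma_*=\mathbf I$ and $p-1$ linear covariates. Replacing $p$ by $p-1$ does not change the order of $\rho_n$. Write $F_{ij}$ for the regression function and $\sigma^2=1-v_e$ for the error variance.

Create a new covariate $X_{ij1}$ by adding independent standard normal noise to $Y_{ij}$. This does not increase the total variation distance, and (A5) holds. Gaussian regression gives
$$Y_{ij}=\beta_1X_{ij1}+(1-\beta_1)F_{ij}+\epsilon_{ij},\qquad\beta_1=\frac{\sigma^2}{1+\sigma^2},$$
where the $\epsilon_{ij}$ are independent $N(0,\beta_1)$ variables, independent of all covariates. The law therefore belongs to $\mathcal P_n'$. The two values of $\beta_1$ differ by at least $c|v_0-v_1|$. □
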